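\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mb}{\mathcal{B}}
\newcommand{\mdef}{\triangleq}
\newcommand{\bT}{\boldsymbol{\Theta}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\by}{\boldsymbol{y}}

\begin{document}

\title{A Short Proof of the Profit and Backlog Bounds for a Cognitive Mobile Virtual Network Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEcompsoctitleabstractindextext{%
\begin{abstract}
We give a short, self-contained proof of the theorem of Li, Huang and Li on their pricing, sensing and leasing policy for a cognitive virtual network operator. The setting is theirs: network states are i.i.d., sensing channels are independent, arrivals and rates are bounded, queues start empty, and the policy solves its per-slot problems exactly. For every value $V>0$ of its parameter, the policy meets the collision constraints, obeys explicit queue bounds linear in $V$, and earns within $O(1/V)$ of the optimal average profit. The proof uses one elementary lemma on queues and the fact that the policy maximizes a one-slot score. Weak duality, applied directly to an arbitrary feasible policy, replaces the usual existence theorem for stationary randomized policies. Deleting one channel from a decision replaces the water-filling analysis.
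\end{abstract}}

\maketitle

\section{Introduction}
\label{sec:intro}
Licensed spectrum is scarce, yet much of it is unused at any given moment. A \emph{Cognitive Mobile Virtual Network Operator} (C-MVNO), in the sense of Duan et al.~\cite{duan}, makes a business of this gap. It can \emph{sense} channels, which is cheap but risks collisions with primary users, or \emph{lease} them, which is safe but costly. It then sells the capacity to its own users.

Li, Huang and Li in \cite{source} designed the \emph{Profit Maximization Control} (PMC) policy for such an operator in an i.i.d.\ random environment. Their main result \cite[Theorem~1]{source} has two parts. Part (a) bounds the backlog and the collision queues at all times. Part (b) says that the average profit is within $O(1/V)$ of the optimum, where $V$ is a parameter of the policy.

The difficulty in part (b) is that the optimum ranges over all feasible policies, however they use the past. The usual remedy is to show first that stationary randomized policies do as well as any others, and \cite{source} quotes this theorem from \cite{book}. The proof of part (a) in \cite{source} draws on the water-filling solution of the power allocation problem.

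In this paper, we prove both parts without either tool, under the assumptions of \cite{source} (Sections~\ref{sec:model}--\ref{sec:pmc}). The simplifications are the following.
\begin{itemize}
\item \emph{No stationary policy:} For any fixed queue vector, the expected score of the PMC decision is at least $V$ times the average profit of every feasible policy. This is weak duality, and it follows by averaging one inequality over time. We construct no comparison policy and use no compactness, convex geometry or Slater condition.
\item \emph{No water-filling:} We compare the PMC decision with the same decision after one sensing channel is deleted. This gives the collision queue bound, with the constant of \cite{source}, without computing any power allocation.
\item \emph{One queue lemma:} The same two telescoping inequalities give the collision constraint, show that a stable competitor serves as much as it admits, and produce the $O(1/V)$ term. No result from the literature is invoked.
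\end{itemize}

Section~\ref{sec:related} compares the proof with earlier ones and credits its ingredients. Sections~\ref{sec:model} and~\ref{sec:problem} recall the model and the problem. Section~\ref{sec:pmc} states the policy and the theorem, Section~\ref{sec:hetero} treats several queues, and Section~\ref{sec:conclusion} concludes. The two parts of the theorem are proved in Appendices~\ref{app:a} and~\ref{app:b}.

\section{Related Work}
\label{sec:related}
The earlier proofs of bounds like part (b) that we know fall into two groups: those that first characterize the optimum of a queueing problem, and those that analyze a dual descent method.

References \cite{book,stability,simple,markov} belong to the first group. Neely in \cite{book} developed the general theory, and \cite{source} applies his Theorems 4.2 and 4.5. In \cite[Lemma~2 and Theorem~6]{stability}, Neely built nearly optimal stationary policies from the conditional law of a given policy's action in a randomly chosen slot. A separate result \cite[Theorem~4]{stability} passes from finite average backlog to the notion of stability used there. The shortest treatment of this kind that we know is \cite[Section~II]{simple}. It optimizes over the closure of the convex set of one-slot expectation vectors, and quotes from \cite{book} that this gives the true optimum. Huang and Neely in \cite[Corollary~1]{markov}, working with Markov states, used the same dual bound as our \eqref{eq:weak}. They deduced it from a strong duality theorem whose proof uses Carath\'eodory's theorem. Each of these proofs consists of a drift calculation and a characterization of the optimum. We keep the former and replace the latter by Step~1 of Appendix~\ref{app:b}.

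References \cite{ribeiro,bedi,blm} belong to the second group. Ribeiro in \cite{ribeiro} and Bedi and Rajawat in \cite{bedi} analyzed stochastic dual descent against a benchmark that is defined from the start over stationary allocation rules. Balseiro et al.\ in \cite[Proposition~1 and Theorem~1]{blm} gave the argument closest to ours. They bound the benchmark by weak duality and relate the algorithm's reward to the dual function at its own multipliers, and Appendix~\ref{app:b} follows this plan. Their problem has a finite horizon and budgets that cannot be replenished, so their theorem does not cover the present one. Their proof also uses optional stopping, convexity of the dual function and a regret bound for mirror descent, none of which is invoked here.

The remaining tools are standard. Squaring the queue length is the method of Tassiulas and Ephremides \cite{te}, and Lemma~\ref{lem:queue} is its textbook form \cite{book}. Collision queues come from Urgaonkar and Neely \cite{un}. Bounding a queue by showing that its input stops above a threshold is the approach of \cite{un,source}, and our bound on the packet backlog is the argument of \cite{source} unchanged. Our contribution is a shorter complete route to the theorem, and we claim none of these principles as new.

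\section{System Model}
\label{sec:model}
We recall the model of \cite{source}. Time is slotted, $t=0,1,\dots$, and the channels form two disjoint finite sets, the sensing band $\mb^s_{\max}$ and the leasing band $\mb^l_{\max}$.

\subsection{Sensing and Leasing}
In slot $t$ the operator senses a set $\mb^s(t)\subseteq\mb^s_{\max}$. It chooses a technology, identified with its cost per channel $C^s(t)\ge0$, from a finite set $\mathcal{C}^s$. It also leases a set $\mb^l(t)\subseteq\mb^l_{\max}$ at the market price $C^l(t)\ge 0$ per channel.

For $i\in\mb^s_{\max}$, let $S_i(t)$ be the indicator that channel $i$ is idle, an event of probability $p_0\in(0,1)$. Let $W_i(t)$ be the indicator that it is sensed and reported idle. On a sensed channel, technology $c$ has error probabilities
\begin{align*}
P_{fa}(c)&=\Pr\{W_i=0\mid S_i=1\},\\
P_{md}(c)&=\Pr\{W_i=1\mid S_i=0\}.
\end{align*}
The pairs $(S_i,W_i)$ are independent across channels.\footnote{In \cite{source} the channel states are i.i.d., and the posterior idle probability of channel $i$ is computed from $W_i$ alone. We make the underlying independence explicit.} The \textbf{collision indicator} is $X_i(t)\mdef(1-S_i(t))W_i(t)$.

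\subsection{Power Allocation}
After seeing the sensing results, the operator assigns powers $P_i(t)\ge0$ with sum at most $P_{\max}$. With channel gain $h_i(t)$, the rate of channel $i$ is
\[
r_i(t)=I_i(t)\log_2\big(1+h_i(t)P_i(t)\big),
\]
where $I_i(t)$ is $S_i(t)W_i(t)$ on a sensed channel, $1$ on a leased channel, and $0$ otherwise. The \textbf{total rate} $r(t)\mdef\sum_i r_i(t)$ is at most $r_{\max}$ under every decision.

\subsection{Demand and Queuing Dynamics}
The operator sets a price $q(t)\ge0$ and an admission variable $O(t)\in\{0,1\}$. In market state $M(t)$, the \textbf{demand} $A(t)\in[0,A_{\max}]$ has mean $D(M(t),q(t))$, and $D(M,q)=0$ for $q\ge q_{\max}$. The \textbf{backlog} starts at $Q(0)=0$ and obeys
\begin{equation}
\label{eq:Q}
Q(t+1)=\big(Q(t)-r(t)\big)^++O(t)A(t).
\end{equation}

\section{Problem Formulation}
\label{sec:problem}
The \textbf{observable state} $\phi(t)\mdef(M(t),\boldsymbol{h}(t),C^l(t))$ takes finitely many values. It has the same law in every slot and is independent of everything that happened before slot $t$.

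A \textbf{decision} is a tuple $\gamma=(O,q,C^s,\mb^s,\mb^l,\boldsymbol{P})$, where $\boldsymbol{P}$ is a rule giving the powers as a function of the sensing results. A \textbf{policy} chooses $\gamma(t)$, possibly at random, from the past and $\phi(t)$. Given the past, $\phi(t)$ and $\gamma(t)$, the outcomes of slot $t$ have the laws in Section~\ref{sec:model}. The \textbf{profit} of the slot is
\[
R(t)\mdef q(t)O(t)A(t)-C^s(t)|\mb^s(t)|-C^l(t)|\mb^l(t)|.
\]
It is almost surely bounded, since demand vanishes at prices above $q_{\max}$.

For a process $Y(t)$, write
\[
\overline{Y}\mdef\limsup_{T\to\infty}\frac1T\sum_{t<T}\E[Y(t)].
\]
Given collision tolerances $\eta_i\ge0$, the problem is\footnote{In \cite{source}, $\overline{X_i}$ is written as a limit. The upper limit agrees with it whenever it exists, and can only enlarge the class of competing policies.}
\begin{align}
\textbf{PM:}\quad\text{Maximize}\quad&\overline{R}\nonumber\\
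\text{Subject to}\quad&\overline{Q}<\infty,\label{eq:stable}\\
&\overline{X_i}\le\eta_i,\quad i\in\mb^s_{\max}.\label{eq:collision}
\end{align}
A policy is \emph{feasible} if it satisfies \eqref{eq:stable} and \eqref{eq:collision}; doing nothing is an example. Let $\overline{R}^*$ be the supremum of $\overline{R}$ over feasible policies. We do not need it to be attained.

\section{Profit Maximization Control Policy}
\label{sec:pmc}

\subsection{Virtual Queues}
Each sensing channel has a collision queue, with $Z_i(0)=0$ and
\begin{equation}
\label{eq:Z}
Z_i(t+1)=\big(Z_i(t)-\eta_i\big)^++X_i(t).
\end{equation}
We collect the queues and their net inputs in the vectors
\begin{align*}
\bT(t)&\mdef\big(Q(t),\,(Z_i(t))_i\big),\\
\by(t)&\mdef\big(O(t)A(t)-r(t),\,(X_i(t)-\eta_i)_i\big).
\end{align*}
The following lemma applies to both \eqref{eq:Q} and \eqref{eq:Z}, under any policy and on every sample path.

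\begin{lemma}
\label{lem:queue}
Let $U(0)=0$ and $U(t+1)=(U(t)-b(t))^++a(t)$, where $a(t),b(t)\ge0$. Put $x(t)=a(t)-b(t)$. Then for every $T$,
\begin{align}
U(T)&\ge\sum_{t<T}x(t),\label{eq:linear}\\
U(T)^2&\le\sum_{t<T}\big[a(t)^2+b(t)^2+2U(t)x(t)\big].\label{eq:square}
\end{align}
\end{lemma}
\begin{IEEEproof}
In one step, $U$ becomes $U'=(U-b)^++a$. We have $U'\ge U+x$ and
\[
U'^2\le(U-b)^2+a^2+2Ua=U^2+a^2+b^2+2Ux.
\]
Sum both inequalities over $t<T$.
\end{IEEEproof}

\subsection{The PMC Policy}
Fix $V>0$. In each slot, given the state $\phi$ and the queue vector $\bt=(Q,(Z_i)_i)$, the PMC policy of \cite{source} solves two problems.

\subsubsection{Revenue Maximization}
It chooses $q\ge0$ to maximize
\begin{equation}
\label{eq:pricing}
\big(q-Q/V\big)\,D(M,q),
\end{equation}
and sets $O=1$ exactly when the maximum is positive.

\subsubsection{Cost Minimization}
It chooses $(C^s,\mb^s,\mb^l,\boldsymbol{P})$ to minimize
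\begin{align}
K\mdef{}&\sum_{i\in\mb^s}\Big[C^s+\frac{Z_i}{V}(1-p_0)P_{md}(C^s)\Big]\nonumber\\
&+C^l|\mb^l|-\frac QV\,\E[r\mid\gamma,\phi].\label{eq:cost}
\end{align}
As in \cite{source}, the definition presupposes that these optima are attained. Ties may be broken in any way. The search algorithms proposed there for \eqref{eq:cost} play no role in the proof, and we do not examine them.

\subsubsection{The Score of a Decision}
Define the \textbf{score}
\begin{equation}
\label{eq:score}
F(\gamma;\bt,\phi)\mdef\E\big[VR-\bt\cdot\by\mid\gamma,\phi\big],
\end{equation}
where $\bt\ge0$ is a fixed vector and the expectation is over the outcomes of one slot. Substituting the definitions gives
\[
F=O\,(Vq-Q)\,D(M,q)-VK+\sum_iZ_i\eta_i .
\]
The first two terms involve separate decision variables, and the last involves none. This proves the following.

\begin{property}
\label{prop:max}
In every slot, the PMC decision maximizes $F(\gamma;\bT(t),\phi(t))$ over all decisions $\gamma$.
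\end{property}

\subsection{Performance of the PMC Policy}
We need two constants, neither of which depends on $V$:
\begin{align*}
\kappa&\mdef r_{\max}\max_{c\in\mathcal{C}^s:\,P_{md}(c)>0}\ \frac{p_0(1-P_{fa}(c))}{(1-p_0)P_{md}(c)},\\
\beta&\mdef\frac12\Big(A_{\max}^2+r_{\max}^2+\sum_{i\in\mb^s_{\max}}(1+\eta_i^2)\Big).
\end{align*}
An empty maximum is $0$. The constant $\kappa$ is that of \cite[Theorem~1]{source}, except that we omit technologies for which the denominator vanishes.

\begin{theorem}[Li, Huang and Li \cite{source}]
\label{th:main}
In the model of Sections~\ref{sec:model} and~\ref{sec:problem}, the following hold under the PMC policy for every $V>0$.
\begin{itemize}
\item[(a)] Almost surely, for all $t$ and $i$,
\begin{align}
Q(t)&\le Q_{\max}\mdef Vq_{\max}+A_{\max},\label{eq:Qmax}\\
Z_i(t)&\le Z_{\max}\mdef\kappa Q_{\max}+1.\label{eq:Zmax}
\end{align}
Moreover, constraints \eqref{eq:stable} and \eqref{eq:collision} hold.
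\item[(b)] For every $T\ge1$,
\begin{equation}
\label{eq:profit}
\frac1T\sum_{t<T}\E[R(t)]\ge\overline{R}^*-\frac{\beta}{V}.
\end{equation}
In particular, the lower limit of the average profit is at least $\overline{R}^*-O(1/V)$.
\end{itemize}
\end{theorem}

One can read $\bt/V$ as a list of internal prices for backlog and collisions. Part (a) holds because the operator stops feeding a queue once its price is too high. Part (b) holds because a feasible policy pays no positive net charge in the long run at \emph{fixed} prices, while the \emph{moving} prices $\bT(t)/V$ give the operator a net credit of at most $\beta/V$ per slot. The proofs are in Appendices~\ref{app:a} and~\ref{app:b}.

\section{Heterogeneous Users}
\label{sec:hetero}
In the multi-queue model of \cite{source} there are $J$ backlogs $Q_j$, each obeying \eqref{eq:Q} with its own price, admission variable, demand and rate $r_j$. The bounds $A_{\max}$, $q_{\max}$ and $r_{\max}$ apply to each queue, and the revenues add. The state $\phi$ lists the market states and channel gains of all queues. The rule $\boldsymbol{P}$ now also assigns each channel to at most one queue.

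The M-PMC policy solves \eqref{eq:pricing} for each queue and minimizes \eqref{eq:cost} with $Qr$ replaced by $\sum_jQ_jr_j$. Again the solutions are exact.

\begin{theorem}
\label{th:multi}
Theorem~\ref{th:main} holds for the M-PMC policy, with \eqref{eq:Qmax} for every $Q_j$, the same $\kappa$, and $A_{\max}^2+r_{\max}^2$ multiplied by $J$ in $\beta$.
\end{theorem}
\begin{IEEEproof}
Give $\bT$ and $\by$ one coordinate for each backlog. Property~\ref{prop:max} holds as before, and the arguments about $Q$ in the appendices apply to each $Q_j$. In Step~2 of Appendix~\ref{app:a}, keep the assignments of the other channels along with their powers, and use $\sum_jQ_jr_j$ in place of $Qr$. Channel $i$ contributes at most $Q_{\max}r_{\max}S_iW_i$ to this sum, so \eqref{eq:delete} still holds.
\end{IEEEproof}

The statement in \cite[Theorem~2]{source}, given there without proof, has $r_{\max}p_0\Pr\{W_i=1\}/(1-p_0)$ in place of $\kappa$. This appears to be a misprint, as the following example shows. Take one queue, one sensing channel, no leasing, and one free technology with $P_{fa}=P_{md}=1/4$. Let $p_0=1/2$, $\eta_1=0$ and $V=h_1=P_{\max}=r_{\max}=1$. Let $A=1$ for $q\le1$ and $A=0$ otherwise, with $A_{\max}=1$ and $q_{\max}=2$. The printed constant gives $Z_1\le5/2$. But while the channel stays busy, $Q(t)=1$ for $t\ge1$, and the policy senses whenever $Z_1<3$. A run of missed detections therefore takes $Z_1$ to $3$ with positive probability.

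\section{Conclusion}
\label{sec:conclusion}
We have derived the guarantees of the PMC policy in the i.i.d.\ model from Lemma~\ref{lem:queue} and three comparisons. Comparing its decision with refusing admission bounds the backlog. Comparing it with deleting a channel bounds the collisions. Comparing it with the decisions of an arbitrary feasible policy bounds the loss of profit.

The last comparison uses the independence of $\phi(t)$ and $\bT(t)$. The Markov model of primary activity, which \cite{source} discusses after its theorem, needs a further argument such as the multi-slot drift of \cite{markov}, and is not treated here.

\appendices

\section{Proof for Theorem~\ref{th:main} (a)}
\label{app:a}
Suppose a queue starts empty, receives at most $c$ per slot, and receives nothing while it is above a level $u\ge0$. By induction, it never exceeds $u+c$. We find such a level for each queue.

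\emph{Step 1: The backlog.} If $O(t)=1$, then \eqref{eq:pricing} is positive, so $Q(t)/V<q(t)<q_{\max}$. Taking $u=Vq_{\max}$ and $c=A_{\max}$ gives \eqref{eq:Qmax}, and hence \eqref{eq:stable}.

\emph{Step 2: The collision queues.} Fix a slot, its state and its queue vector. Suppose the PMC decision $\gamma$ senses channel $i$. For $w\in\{0,1\}$, let $\gamma^w$ be the decision obtained from $\gamma$ by neither sensing nor powering channel $i$, and powering the other channels as $\gamma$ would on seeing $W_i=w$.

The other channels are independent of $W_i$. So for each $w$ of positive probability, the mean rate of $\gamma^w$ is $\E[r-r_i\mid W_i=w]$, computed under $\gamma$. For some $w$ this is at least $\E[r]-\E[r_i]$. That decision loses mean rate at most
\[
\E[r_i]\le r_{\max}\E[S_iW_i]=r_{\max}\,p_0\big(1-P_{fa}(C^s)\big),
\]
and it saves $VC^s+Z_i(1-p_0)P_{md}(C^s)$ in the score. By Property~\ref{prop:max} it cannot score more than $\gamma$. Since $C^s\ge0$ and $Q\le Q_{\max}$, we obtain
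\begin{equation}
\label{eq:delete}
Z_i(1-p_0)P_{md}(C^s)\le Q_{\max}r_{\max}\,p_0\big(1-P_{fa}(C^s)\big).
\end{equation}
Almost surely, a collision on channel $i$ occurs only when it is sensed with $P_{md}(C^s)>0$, and then \eqref{eq:delete} gives $Z_i\le\kappa Q_{\max}$. Taking $u=\kappa Q_{\max}$ and $c=1$ proves \eqref{eq:Zmax}.

Finally, \eqref{eq:linear} gives $\sum_{t<T}X_i(t)\le\eta_iT+Z_{\max}$, which implies \eqref{eq:collision}. \hfill$\blacksquare$

\section{Proof for Theorem~\ref{th:main} (b)}
\label{app:b}
For a fixed vector $\bt\ge0$, let
\[
g(\bt)\mdef\E\Big[\sup_\gamma F(\gamma;\bt,\phi(t))\Big]
\]
be the expected best score. It is finite and does not depend on $t$.

\emph{Step 1: An arbitrary feasible policy.} Each coordinate $y_k$ of its net input satisfies $\overline{y_k}\le0$. For the collision queues, this is \eqref{eq:collision}. For the backlog, \eqref{eq:square} and \eqref{eq:stable} give
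\[
\E[Q(T)^2]\le2\beta T+2A_{\max}\sum_{t<T}\E[Q(t)]=O(T),
\]
so $\E[Q(T)]=O(\sqrt T)$, and the claim follows from \eqref{eq:linear}.

No decision exceeds the best score. Hence, in every slot,
\[
V\,\E[R(t)]\le g(\bt)+\bt\cdot\E[\by(t)].
\]
Averaging over time gives $V\overline{R}\le g(\bt)+\sum_k\theta_k\overline{y_k}\le g(\bt)$. Taking the supremum over feasible policies,
\begin{equation}
\label{eq:weak}
V\overline{R}^*\le g(\bt)\qquad\text{for every }\bt\ge0.
\end{equation}

\emph{Step 2: The PMC policy.} By Property~\ref{prop:max}, it attains the best score at $\bt=\bT(t)$. Since $\phi(t)$ is independent of $\bT(t)$, \eqref{eq:weak} gives
\begin{equation}
\label{eq:slot}
\E\big[VR(t)-\bT(t)\cdot\by(t)\big]=\E\big[g(\bT(t))\big]\ge V\overline{R}^*.
\end{equation}
Adding \eqref{eq:square} over all queues, whose left sides are nonnegative, gives
\[
\sum_{t<T}\bT(t)\cdot\by(t)\ge-\beta T.
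\]
Summing \eqref{eq:slot} over $t<T$ therefore yields
\[
V\sum_{t<T}\E[R(t)]\ge VT\,\overline{R}^*-\beta T,
\]
which is \eqref{eq:profit}. \hfill$\blacksquare$

\begin{thebibliography}{11}

\bibitem{duan}
L.~Duan, J.~Huang, and B.~Shou, ``Investment and pricing with spectrum uncertainty: A cognitive operator's perspective,'' \emph{IEEE Trans. Mobile Computing}, 2011; arXiv:0912.3089.

\bibitem{source}
S.~Li, J.~Huang, and S.-Y.~R. Li, ``Dynamic profit maximization of cognitive mobile virtual network operator,'' arXiv:1212.3979, 2012.

\bibitem{book}
M.~J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.

\bibitem{stability}
M.~J. Neely, ``Stability and capacity regions for discrete time queueing networks,'' arXiv:1003.3396, 2010.

\bibitem{simple}
M.~J. Neely, ``A simple convergence time analysis of drift-plus-penalty for stochastic optimization and convex programs,'' arXiv:1412.0791, 2014.

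\bibitem{markov}
L.~Huang and M.~J. Neely, ``Max-weight achieves the exact $[O(1/V),O(V)]$ utility-delay tradeoff under Markov dynamics,'' arXiv:1008.0200, 2010.

\bibitem{ribeiro}
A.~Ribeiro, ``Ergodic stochastic optimization algorithms for wireless communication and networking,'' \emph{IEEE Trans. Signal Processing}, vol.~58, no.~12, pp.~6369--6386, 2010.

\bibitem{bedi}
A.~S. Bedi and K.~Rajawat, ``Network resource allocation via stochastic subgradient descent: Convergence rate,'' arXiv:1702.08054, 2017.

\bibitem{blm}
S.~Balseiro, H.~Lu, and V.~Mirrokni, ``The best of many worlds: Dual mirror descent for online allocation problems,'' arXiv:2011.10124, version of November 2021.

\bibitem{te}
L.~Tassiulas and A.~Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Automatic Control}, vol.~37, no.~12, 1992.

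\bibitem{un}
R.~Urgaonkar and M.~J. Neely, ``Opportunistic scheduling with reliability guarantees in cognitive radio networks,'' \emph{IEEE Trans. Mobile Computing}, vol.~8, no.~6, 2009.

\end{thebibliography}

\end{document}
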